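# Inactive Constraints in Unregularized Robust Optimization Dynamics: Convergence and Escape

Claude

*Autonomous unpublished manuscript*

***Abstract*—The robust optimization dynamics of Ebrahimi, Elia and Vaidya treat each uncertain parameter as a state. Their analysis requires either positive optimal multipliers or a regularization that can move the solution. We ask what the unregularized dynamics do with an inactive constraint. For smooth convex–concave problems with a strictly convex objective and Slater's condition, we prove that the decision converges to the exact robust optimum from every initial state. The proof uses a growth condition, which can always be met by adding a redundant inequality to each uncertainty set. The state, however, need not be bounded. Suppose that the inactive constraints are biaffine with polytopic uncertainty, and that the rest of the system has positive optimal multipliers and is exponentially stable on bounded sets. Then each inactive uncertainty either converges or escapes with norm asymptotic to $\sqrt{2\sigma t}$, where $\sigma$ is the safety margin certified by its multipliers. The decision error is $O(t^{-3/2})$ along every trajectory, and this exponent is sharp. Under a nondegeneracy condition, escape occurs from almost every initial state near the KKT point.**

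## I. Introduction

An optimization algorithm running in real time must carry constraints that turn out not to matter, because the active ones are not known in advance. For deterministic problems this is usually harmless. Primal–dual dynamics converge whether or not multipliers vanish [2]. For smooth strongly convex programs with suitable regularity, augmented and discrete-time versions converge exponentially on bounded sets [3], [4].

In robust optimization ($\mathcal{RO}$), each constraint must hold for all parameters in an uncertainty set [5]. Ebrahimi, Elia and Vaidya [1] proposed an $\mathcal{RO}$ dynamics in which each constraint has a multiplier $\lambda_i$, an uncertainty state $u_i$, and multipliers $v_i$ for its uncertainty set. Their Lyapunov function weights $u_i$ by the optimal multiplier $\lambda_i^\star$, so it does not control $u_i$ when the constraint is inactive. They therefore keep the multipliers above some $\varepsilon>0$, which perturbs the problem [1, Section VI]. The convergence theorem for the discrete-time version in [6] also assumes a positive optimal multiplier.

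Other first-order methods accommodate inactive constraints. A perspective reformulation is used in [7], and a single-loop method with the same multiplier-weighted distance is analyzed in [8]. These methods handle the uncertainty sets by projections, and their guarantees concern averaged iterates. The dynamics of [1] never project onto these sets. To our knowledge, their behavior with a zero optimal multiplier and no regularization has not been determined.

This paper makes three contributions.

1. Under the convexity and Slater assumptions of [1] and a growth condition, the decision converges to the exact optimum without regularization or strict complementarity (Theorem 1).
2. For inactive biaffine constraints with polytopic uncertainty, attached to an exponentially stable system, we classify all trajectories. Each uncertainty converges or obeys $\|u_i\|^2\sim2\sigma_it$, and the sharp rate for the decision is $t^{-3/2}$ (Theorem 2).
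3. In the same setting, under a nondegeneracy condition, almost every trajectory starting near the KKT point is unbounded (Theorem 3). If the limit of $v_i$ is positive, the rescaled escape follows Jacobi's integrable motion on an ellipsoid (Proposition 4).

Because trajectories can be unbounded, the invariance principle is unavailable. We instead use the dissipation inequality of [1] with comparison points adapted to the current uncertainty. We combine it with two classical devices, Fejér monotonicity and a virial identity.

Sections II and III fix the setting, and Section IV proves convergence. Sections V and VI describe the escape. Examples and conclusions follow in Sections VII and VIII, and the Appendix proves three lemmas.

## II. Notation

We write $[N]=\{0,\dots,N\}$ and $[N]^+=\{1,\dots,N\}$. Norms are Euclidean, $\mathbf 1$ is the vector of ones, and $\mathbf e_j$ is a coordinate vector. For $y\ge0$, the projection $[P]_y^+$ equals $0$ if $y=0$ and $P<0$, and equals $P$ otherwise. It acts componentwise and satisfies

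$$[P]_y^+\ge P,\qquad (y-\bar y)^\top[P]_y^+\le(y-\bar y)^\top P\quad(\bar y\ge0).\tag{1}$$

The letters $C,c$ denote positive constants that may change from line to line. Unless stated otherwise, they may depend on the trajectory. We write $a\asymp b$ if $cb\le a\le Cb$ for large $t$. Differential relations hold almost everywhere.

## III. The Robust Optimization Problem and Its Dynamics

Consider

$$\mu=\min_{x\in\mathbb R^n}\mathcal F_0(x)\quad\text{s.t.}\quad\mathcal F_i(x)\le0,\ \ i\in[N]^+,\tag{2}$$

where $\mathcal F_i(x)=\max_{u_i\in\mathcal U_i}f_i(x,u_i)$ and $\mathcal U_i=\{u_i\in\mathbb R^{m_i}:h_i(u_i)\le0\}$. The components of $h_i$ are denoted $h_{ij}$.

**Assumption 1.** *All $f_i$ and $h_{ij}$ are $C^1$ with locally Lipschitz gradients. On the whole space, $f_i$ is convex in $x$ and concave in $u_i$, and $h_{ij}$ is convex. The sets $\mathcal U_i$ are compact, and $f_0(\cdot,u_0)$ is strictly convex for $u_0\in\mathcal U_0$.*

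**Assumption 2.** *Problem (2) has a solution $x^\star$. Slater's condition holds for (2) and for each $\mathcal U_i$.*

Put $\ell_i(x,u_i,v_i)=f_i(x,u_i)-v_i^\top h_i(u_i)$ and $\lambda_0=\lambda_0^\star=1$. The unregularized $\mathcal{RO}$ dynamics [1, (23)] are

$$\begin{cases}
\dot x=-\sum_{i\in[N]}\lambda_i\nabla_xf_i(x,u_i),\\
\dot\lambda_i=[\ell_i(x,u_i,v_i)]^+_{\lambda_i},& i\in[N]^+,\\
\dot u_i=\nabla_{u_i}\ell_i(x,u_i,v_i),& i\in[N],\\
\dot v_i=[\lambda_ih_i(u_i)]^+_{v_i},& i\in[N].
\end{cases}\tag{3}$$

This is a projected dynamical system on the set $\mathbb S$ where $\lambda,v\ge0$. It has a unique Carathéodory solution for as long as the state stays bounded [2], [9].

We abbreviate

$$\xi=x-x^\star,\qquad\rho_i=1+\|u_i\|,\qquad\ell_i^\star(u_i,v_i)=\ell_i(x^\star,u_i,v_i).$$

Functions written without arguments are evaluated along the trajectory.

Under Assumptions 1 and 2 there is a KKT point $z^\star=(x^\star,\lambda^\star,u^\star,v^\star)$ [1, Section IV], which we fix. It satisfies $u_i^\star\in\mathcal U_i$ and

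$$\ell_i^\star(u_i,v_i^\star)\le f_i(x^\star,u_i^\star)=\mathcal F_i(x^\star)\quad\text{for all }u_i\in\mathbb R^{m_i}.\tag{4}$$

Moreover, the strictly convex function $\Delta(x)=\sum_{i\in[N]}\lambda_i^\star f_i(x,u_i^\star)-\mu$ attains its minimum $0$ at $x^\star$.

### Dissipation Inequalities

For constants $\bar v_i\ge0$, $\bar\lambda_i\ge0$ and $\bar u_i$, convexity, concavity and (1) give

$$\tfrac{d}{dt}\tfrac12\|\xi\|^2\le\textstyle\sum_{i\in[N]}\lambda_i(\ell_i^\star-\ell_i),\tag{5}$$

$$\tfrac{d}{dt}\tfrac12\|v_i-\bar v_i\|^2\le\lambda_i\big(\ell_i^\star(u_i,\bar v_i)-\ell_i^\star\big),\tag{6}$$

$$\tfrac{d}{dt}\tfrac12(\lambda_i-\bar\lambda_i)^2\le(\lambda_i-\bar\lambda_i)\ell_i\quad(i\ge1),\tag{7}$$

$$\tfrac{d}{dt}\tfrac12\|u_i-\bar u_i\|^2\le\ell_i-\ell_i(x,\bar u_i,v_i).\tag{8}$$

**Lemma 1.** *[A priori bounds] Under Assumptions 1 and 2, every trajectory exists for all $t\ge0$. The states $x,\lambda,v$ are bounded, as is each $u_i$ with $\lambda_i^\star>0$. For each $\gamma>0$, the set $\{t:\|\xi(t)\|\ge\gamma\}$ has finite measure. Finally,*

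$$\|u_i(t)\|^2\le\|u_i(s)\|^2+C(1+t-s),\qquad t\ge s\ge0.\tag{9}$$

*Proof.* As in [1, Lemma 3], let

$$2V=\|\xi\|^2+\|\lambda-\lambda^\star\|^2+\|v-v^\star\|^2+\textstyle\sum_i\lambda_i^\star\|u_i-u_i^\star\|^2.$$

By (4)–(8),

$$\dot V\le\textstyle\sum_i\lambda_i\ell_i^\star(u_i,v_i^\star)-\sum_i\lambda_i^\star\ell_i(x,u_i^\star,v_i)\le-\Delta(x).$$

This gives the boundedness statements and the integrability of $\Delta(x(t))$. For $i\ge1$, the inequality $\dot\lambda_i\ge\ell_i$ and (8) give

$$\tfrac{d}{dt}\big(\tfrac12\|u_i\|^2-\lambda_i\big)\le-\ell_i(x,0,v_i)\le C.\tag{10}$$

This proves (9) and global existence. □

**Remark 1** (Decision versus full state). *Under these assumptions the full state need not converge, even when $N=0$. Take $f_0=x^2+u_0$ and $h_0=(u_0-1,-u_0-1)$. Then $x=0$, $u_0=1+\frac12\cos t$, $v_0=(1+\frac12\sin t,0)$ solves (3). The full-state conclusion of [1, Theorem 4] therefore needs a further hypothesis, and we do not use it.*

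## IV. Convergence without Regularization

Lemma 1 leaves room for ever shorter excursions of $x$, since the force $\lambda_i\nabla_xf_i$ can grow with $u_i$. We exclude them under the following condition.

**Assumption 3.** *Each $i$ with $\lambda_i^\star=0$ is of one of two types.*

*(a) The maps $\nabla h_{ij}$ and $\nabla_{u_i}f_i(x,\cdot)$ are globally Lipschitz, uniformly for $x$ in bounded sets.*

*(b) $\max_jh_{ij}(u_i)/\|u_i\|\to\infty$ as $\|u_i\|\to\infty$.*

**Remark 2.** *Type (a) includes data that are affine or quadratic in $u_i$. Type (b) can always be arranged without changing (2), by appending a redundant inequality $\|u_i\|^2\le r^2$ with $r$ large.*

**Theorem 1.** *[Exact convergence] Under Assumptions 1–3, every trajectory of (3) satisfies $x(t)\to x^\star$.*

*Proof. Step 1: growth estimates.* Fix $i$ with $\lambda_i^\star=0$ and drop the index. For bounded $x$, concavity, convexity and compactness of $\mathcal U$ give

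$$f(x,u)\le C\rho,\qquad h_j(u)\ge-C\rho,\qquad\max_jh_j(u)\ge c\rho-C.\tag{11}$$

For type (b) and each $\delta>0$, it follows that

$$\ell^\star(u,\bar v)\le M_\delta-\rho\tag{12}$$

for some $M_\delta>0$, all $u$, and all $\bar v\ge\delta\mathbf 1$ in a fixed bounded set.

For type (a), put $H(u)=\rho+|f(x^\star,u)|+\sum_j|h_j(u)|$. On any ball centered at $x^\star$, the convex function $f(\cdot,u)$ lies between $2f(x^\star,u)-C\rho$ and $C\rho$. It is therefore $CH$-Lipschitz on the ball of half the radius, so

$$|\ell-\ell^\star|\le CH\|\xi\|.\tag{13}$$

A convex function $\phi$ with $L$-Lipschitz gradient satisfies

$$\|\nabla\phi(u)-\nabla\phi(0)\|^2\le2L\big(\phi(u)-\phi(0)-\nabla\phi(0)^\top u\big).$$

Hence $\|\nabla h_j\|^2$, $\|\nabla_uf\|^2$ and $\|\dot u\|^2$ are at most $CH$ for bounded $x$. For bounded constant $\bar v$, this yields

$$|\dot H|+\big|\tfrac{d}{dt}\ell^\star(u,\bar v)\big|\le CH.\tag{14}$$

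Finally, let $j$ maximize $h_j(u)$. For large $\|u\|$, (11) bounds $\rho$ and every $|h_k(u)|$ by $Ch_j(u)$. Also $f(x^\star,u)\le-|f(x^\star,u)|+C\rho$. Thus, for a fixed large $M$ and all large $\|u\|$,

$$\ell^\star(u,M\mathbf e_j)\le-H(u).\tag{15}$$

*Step 2: separating the large uncertainties.* Suppose that $\|\xi(t_k)\|\ge\gamma>0$ with $t_k\to\infty$. Start with $\tau=1$ and $J=\{i:\lambda_i^\star=0\}$. If $u_i(t_k-r)$ has a bounded subsequence for some $i\in J$ and $r\in(0,\tau]$, pass to that subsequence, replace $\tau$ by $r$, and delete $i$ from $J$. By (9), after finitely many steps:

- for $i\notin J$, $u_i$ is uniformly bounded on the windows $[t_k-\tau,t_k]$;
- for $i\in J$, $\|u_i(t_k-r)\|\to\infty$ for every $r\in(0,\tau]$.

For constants $\bar v_i\ge0$, let $2W=\|\xi\|^2+\sum_{i\in J}(\lambda_i^2+\|v_i-\bar v_i\|^2)$. On the windows, (5)–(7) give

$$\dot W\le C+\textstyle\sum_{i\in J}\lambda_i\ell_i^\star(u_i,\bar v_i).\tag{16}$$

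*Step 3: behavior at most times.* For $i\in J$ of type (b), put $\hat v_{ik}=\mathbf 1$. For type (a), put $H_{ik}=H_i(u_i(t_k))$. By (14), $H_i$ is comparable to $H_{ik}$ on the window, and $H_{ik}\to\infty$. Let $\hat v_{ik}$ be the vector supplied by (15) at $u_i(t_k)$. After shrinking $\tau$, (14) gives $\ell_i^\star(u_i,\hat v_{ik})\le-H_{ik}/2$ throughout the window.

Integrate (16) over the window with $\bar v_i=\hat v_{ik}$. We obtain $\int\lambda_iH_i\le C$ for type (a) and $\int\lambda_i\rho_i\le C$ for type (b). Hence $\lambda_i(t_k-\cdot)\to0$ in measure for $i\in J$. By Lemma 1, the same holds for $\xi(t_k-\cdot)$. Pass to a subsequence along which these limits hold almost everywhere.

For type (a), the functions $\psi_{ik}(r)=\ell_i^\star|_{t_k-r}/H_{ik}$ are uniformly bounded. They have uniformly bounded variation, since $|\psi_{ik}'|\le C(1+\lambda_iH_i)$. By Helly's selection theorem, we may assume that they converge pointwise to some $\psi_i$. Now $\int_s^t\ell_i\le\lambda_i(t)\le C$ for all $s<t$. Together with (13), this shows that $\psi_i$ has nonpositive integral over every subinterval. Thus $\psi_i\le0$ almost everywhere.

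*Step 4: conclusion.* Fix $\delta\in(0,1)$. Choose $r\in(0,\tau)$ outside the exceptional null sets, and put

$$s_k=t_k-r,\qquad\bar v_i=(1-\delta)v_i(s_k)+\delta\hat v_{ik}.$$

Then $W(s_k)\le C\delta^2+o(1)$. For type (a), on $[s_k,t_k]$ we have

$$\ell_i^\star(u_i,\bar v_i)\le H_{ik}\big(o(1)+Cr-\delta/2\big),$$

which is negative for small $r$ and large $k$. For type (b), (12) applies. Hence (16) gives

$$\gamma^2/2\le C\delta^2+C(1+M_\delta)r.$$

Taking first $\delta$ and then $r$ small is a contradiction. □

## V. Inactive Constraints with Polytopic Uncertainty

We now determine what happens to the states that $V$ does not control.

**Assumption 4.** *There is a set $\mathcal I\subseteq[N]^+$ with the following properties.*

1. *For $i\in\mathcal I$, we have $\mathcal F_i(x^\star)<0$ and*
$$f_i=(a_i+P_iu_i)^\top x-b_i-d_i^\top u_i,\qquad h_i=B_iu_i-p_i.$$
2. *For $i\notin\mathcal I$, we have $\lambda_i^\star>0$.*
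3. *Call the dynamics obtained by deleting the constraints in $\mathcal I$ the core. Let $\zeta$ be the deviation of the core variables from their values at $z^\star$, with each $u_i$-component scaled by $\sqrt{\lambda_i^\star}$. For each bounded set of initial states there are $C,\kappa>0$ such that the core alone satisfies $\|\zeta(t)\|\le Ce^{-\kappa t}\|\zeta(0)\|$.*

The last condition ensures that any slow behavior is caused by the inactive constraints. It holds, for example, when $\mathcal I=[N]^+$ and the objective is strongly convex and has no uncertainty. In that case $\zeta=\xi$.

From now on, $\lambda,u,v$ and all sums refer only to indices in $\mathcal I$. Put $g_i=a_i+P_iu_i$, so that $\ell_i=\ell_i^\star+g_i^\top\xi$.

### Certificates

**Definition 1.** *A vector $\bar v_i\ge0$ is a certificate with margin $\sigma\ge0$ if $\ell_i^\star(\cdot,\bar v_i)\equiv-\sigma$. Let $\mathcal C$ be the set of all $\bar v$ whose blocks are certificates.*

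By weak duality, such a certificate proves that $\mathcal F_i(x^\star)\le-\sigma$. The set $\mathcal C$ is closed, and evaluation at Slater points of the $\mathcal U_i$ shows that it is bounded.

By (4), $v_i^\star$ is a certificate with positive margin. Since $\mathcal U_i$ is bounded, $\ker B_i^\top$ contains a positive vector. Adding a small multiple of it to $v_i^\star$ gives a certificate $v_i^\circ>0$ with margin $\sigma_i^\circ>0$.

Sum (5)–(8) over the core as in Lemma 1, and add (6) and (7) over $\mathcal I$. For every constant $\bar v\ge0$, we get

$$\tfrac{d}{dt}\tfrac12\big(\|\zeta\|^2+\|\lambda\|^2+\|v-\bar v\|^2\big)\le\textstyle\sum_i\lambda_i\ell_i^\star(u_i,\bar v_i).\tag{17}$$

In particular, $R=(\|\zeta\|^2+\|\lambda\|^2+\operatorname{dist}(v,\mathcal C)^2)^{1/2}$ is nonincreasing. For any $\bar v\in\mathcal C$,

$$\dot u_i=P_i^\top\xi-B_i^\top(v_i-\bar v_i).\tag{18}$$

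The next three lemmas hold under Assumptions 1, 2 and 4.

**Lemma 2.** *[Limiting certificate] Along every trajectory, $\int_0^\infty\lambda_i<\infty$, $\zeta\to0$, $\lambda\to0$, and $v$ converges to some $v^\infty\in\mathcal C$.*

Write $\sigma_i$ for the margin of $v_i^\infty$, and put $q_i=v_i-v_i^\infty$ and $\Lambda_i(t)=\int_t^\infty\lambda_i$. Then

$$\ell_i^\star=-\sigma_i-q_i^\top h_i(u_i).\tag{19}$$

### Fast and Slow Motion

Define

$$\eta_i=\|\nabla_{u_i}\ell_i^\star\|,\qquad D=\|\zeta\|+\sum_i\Big(\lambda_i+\frac{\max\{\ell_i^\star,0\}}{\rho_i}\Big),\qquad\Gamma=R\sum_i\frac{\eta_i}{\rho_i}.$$

Here $D$ measures the failure of equilibrium when $u$ is frozen, and $\Gamma$ measures the disturbance caused by the motion of $u$. The quantities $\eta_i$, $\|\dot u_i\|$ and $D$ are at most $CR$. Consequently $\Gamma\le CR^2$ and

$$\big|\tfrac{d}{dt}\ell_i^\star\big|\le C\rho_i(\lambda_i\rho_i+\Gamma).\tag{20}$$

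**Lemma 3.** *[Tracking] There are $L\ge1$ and $C,R_0>0$, depending only on the problem data, such that $R(s)\le R_0$ implies*

$$\max_{[s,s+L]}D+\int_s^{s+L}\sum_i\lambda_i\rho_i\le C\big(D(s)+\Gamma(s)\big),\tag{21}$$

$$D(s+L)\le\tfrac14D(s)+C\Gamma(s).\tag{22}$$

**Lemma 4.** *[Virial estimate] Along every trajectory, $\int_0^\infty\|\zeta\|<\infty$ and $\Lambda_i(t)=O(1/t)$. If $\sigma_i=0$, then $u_i$ is bounded and $\int_0^\infty\Lambda_i<\infty$.*

### Main Asymptotic Result

**Theorem 2.** *[Escape law and sharp rate] Under Assumptions 1, 2 and 4, every trajectory satisfies*

$$\|x(t)-x^\star\|\le\|\zeta(t)\|=O(t^{-3/2}).$$

*Each $i\in\mathcal I$ behaves in one of two ways.*

1. *If $\sigma_i=0$, or if $\lambda_i$ vanishes after a finite time, then $u_i$ converges.*
2. *Otherwise the constraint escapes:*
$$\frac{\|u_i(t)\|^2}{t}\to2\sigma_i>0,\qquad\|v_i(t)-v_i^\infty\|\asymp t^{-1/2},\qquad\int_t^\infty\lambda_i\asymp\frac1t.$$

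*If some constraint escapes and the block row matrix $[P_i]_{i\in\mathcal I}$ has full column rank, then $\limsup_{t\to\infty}t^{3/2}\|\zeta(t)\|>0$.*

*Proof. Step 1: preliminary rates.* By (9), Lemma 4 and integration by parts,

$$\|q_i(t)\|\le C\int_t^\infty\lambda_i\rho_i=O(t^{-1/2}).$$

Since $R$ is nonincreasing,

$$R(t)\le\frac2t\int_{t/2}^t\big(\|\zeta\|+\|\lambda\|+\|q\|\big)=O(t^{-1/2}).$$

Thus $\Gamma=O(1/t)$. Lemma 3 then gives $D=O(1/t)$ and $\int_t^{t+1}\lambda_i\rho_i=O(1/t)$. Since $\rho_i=O(\sqrt t)$, it follows that $g_i^\top\xi\to0$ and $\limsup\ell_i^\star\le0$. By (20), the variation of $\ell_i^\star$ on $[t,t+1]$ tends to zero.

*Step 2: the first case.* If $\sigma_i=0$, then $u_i$ is bounded, so $\|q_i\|\le C\Lambda_i$. If $\lambda_i$ eventually vanishes, so does $q_i$. In both situations $q_i$ is integrable and $O(1/t)$. By (18) and Lemma 4, $u_i$ converges.

*Step 3: escape.* In the remaining case, we claim that $\ell_i^\star\to0$. Fix $\delta>0$ and suppose that $\ell_i^\star<-\delta$ at a sufficiently late time $t$. By Step 1, $\ell_i\le-\delta/2$ on $[t-1,t]$. Also $\lambda_i(t-1)<\delta/2$, so $\lambda_i(t)=0$.

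Since $\lambda_i$ does not eventually vanish, the open set of such times is a union of bounded intervals. On each of them $v_i$ is constant, so $\frac{d}{dt}\ell_i^\star\ge\eta_i^2-C\|\xi\|$. As $\xi$ is integrable, $\liminf\ell_i^\star\ge-\delta$. This proves the claim.

Because $\ell_i$ is affine in $u_i$,

$$\tfrac{d}{dt}\tfrac12\|u_i\|^2=\ell_i-\ell_i(x,0,v_i)\to\sigma_i,$$

which is the escape law. By (19), $q_i^\top h_i\to-\sigma_i$, so $\|q_i\|\ge ct^{-1/2}$ for large $t$.

At late times, the projection acts on $v_{ij}$ only if $v_{ij}=v_{ij}^\infty=0$. Therefore

$$\tfrac{d}{dt}\tfrac12(\|q_i\|^2+\lambda_i^2)=\lambda_i(q_i^\top h_i+\ell_i)=-\lambda_i(\sigma_i-g_i^\top\xi).$$

Integration over $[t,\infty)$ gives $\Lambda_i\ge c/t$.

*Step 4: the rate.* In both cases $\eta_i/\rho_i=O(1/t)$. Hence $\Gamma=O(t^{-3/2})$, and (22) gives $D=O(t^{-3/2})$.

For the last statement, suppose that $\zeta=o(t^{-3/2})$. The first equation of (3) gives $\|\dot\xi+\sum_k\lambda_kg_k\|\le C\|\zeta\|$. Integrate over $[t,t+1]$ and use the rank condition. For an escaping index $i$, the vector $u_i$ changes by $o(1)$ on this interval, so

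$$c\sqrt t\int_t^{t+1}\lambda_i\le\Big\|\int_t^{t+1}\lambda_iu_i\Big\|\le o(t^{-3/2})+C\sum_k\int_t^{t+1}\lambda_k.$$

Divide by $\sqrt t$ and sum over $t=T,T+1,\dots$. By Lemma 4, $\Lambda_i(T)=o(1/T)$, contradicting Step 3. □

## VI. Prevalence and Direction of Escape

Every state with $\zeta=0$, $\lambda=0$ and $v\in\mathcal C$ is an equilibrium. Call it *strict* if all its margins are positive. The KKT point $z^\star$ is a strict equilibrium.

**Theorem 3.** *[Almost every nearby trajectory escapes] Let Assumptions 1, 2 and 4 hold, and suppose that $f_i(x^\star,\cdot)$ is nonconstant for some $i\in\mathcal I$. Then every strict equilibrium has a neighborhood in $\mathbb S$ in which Lebesgue-almost every initial state leads to the escape of at least one constraint.*

*Proof. Step 1: a trapping condition.* For small $\beta>0$, consider the condition

$$0<R(s)\le\beta^2,\qquad D(s)\le\beta R(s).\tag{23}$$

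If it holds, then by (21), $v$ moves by at most $C\beta R(s)$ on $[s,s+L]$. Since $\operatorname{dist}(v,\mathcal C)\ge R-D$, we obtain $R(s+L)\ge R(s)/2$. By (22),

$$D(s+L)\le(\beta/4+C\beta^2)R(s)\le\beta R(s+L).$$

So (23) holds at all times $s+kL$.

If all limiting margins are positive and no constraint escapes, then eventually $\lambda=0$ and $v=v^\infty$. This gives $R=D$, contrary to (23). Thus (23) forces escape when the limiting margins are positive.

*Step 2: entering the trap.* Let the equilibrium have components $\bar u,\bar v$ and least margin $\bar\sigma$. Start within a small distance $\delta$ of it. The constants below are uniform in $\delta$ and the initial state.

By (17), $\|\zeta\|+\|\lambda\|+\|v-\bar v\|\le C\delta$ for all time. In particular, the limiting margins are positive and $\|\dot u\|\le C\delta$. While $\|u-\bar u\|\le1$, both $\ell_i$ and $\ell_i^\star$ are at most $-\bar\sigma/2$. From time $\tau=2\delta/\bar\sigma$ until $u$ leaves this ball, it follows that $\lambda=0$, $v$ is constant, and the core evolves alone.

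Suppose that $\eta=(\sum_i\eta_i(\tau)^2)^{1/2}$ is positive. During this phase, (18) gives $\|u(t)-\bar u\|\le C\delta+\eta(t-\tau)$. The phase therefore lasts at least until $s=\tau+1/(2\eta)$. At that time $0<R(s)\le C\delta$ and

$$D(s)=\|\zeta(s)\|\le C\delta e^{-\kappa/(2\eta)}\le C\delta\eta\le C\delta R(s).$$

For small $\delta$, this implies (23).

*Step 3: the set $\{\eta=0\}$ is null.* By hypothesis, $B_i^\top\bar v_i\ne0$ for some $i$. Choose $j$ with $\bar v_{ij}>0$ and $B_i^\top\mathbf e_j\ne0$. Consider two initial states that differ only in $v_{ij}$, by $\gamma\ne0$. By (1) and Gronwall's inequality, the trajectories differ by at most $C|\gamma|$ on $[0,\tau]$.

The projection never acts on $v_{ij}$. Applying (1) to each other component of $v_i$ shows that the two values of $v_i(\tau)$ differ by $\gamma\mathbf e_j+O(\tau|\gamma|)$. For small $\delta$, this vector is not in $\ker B_i^\top$. Each line in the $v_{ij}$ direction therefore meets the relatively closed set $\{\eta=0\}$ at most once. Fubini's theorem completes the proof. □

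The direction of escape evolves on a logarithmic time scale.

**Proposition 4.** *[Limiting motion] Under Assumptions 1, 2 and 4, suppose that constraint $i$ escapes and that all entries of $v_i^\infty$ are positive. Put $Q=B_i^\top B_i$ and $y(s)=e^{-s/2}Q^{-1/2}u_i(e^s)$. Every sequence $s_k\to\infty$ has a subsequence along which $y(s_k+\cdot)$ converges, in $C^1$ on compact sets, to a solution of*

$$y''=\tfrac14y-\omega Qy,\qquad y^\top Qy=2\sigma_i,\tag{24}$$

*where the scalar $\omega(s)$ is the reaction of the constraint.*

*Proof.* Drop the index $i$. The matrix $Q$ is positive definite because $\mathcal U$ is bounded. Eventually $\dot q=\lambda(Bu-p)$. Set

$$U_T(\tau)=T^{-1/2}u(T\tau),\quad W_T(\tau)=-T^{1/2}B^\top q(T\tau),\quad\omega_T(\tau)=T^2\lambda(T\tau).$$

By Theorem 2, on compact subsets of $(0,\infty)$ the functions $U_T,W_T$ are bounded, and

$$U_T'=W_T+O(T^{-1}),\qquad W_T'=-\omega_T\big(QU_T+O(T^{-1/2})\big).$$

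Since $D+\Gamma=O(t^{-3/2})$, (21) gives $\int_t^{t+1}\lambda=O(t^{-2})$. Hence, locally, $\int_{\tau_1}^{\tau_2}\omega_T\le C(\tau_2-\tau_1+1/T)$.

Along a subsequence of $T=e^{s_k}$, the pair $(U_T,W_T)$ therefore converges locally uniformly. The measures $\omega_T\,d\tau$ converge weakly to one with a locally bounded density $\bar\omega$. The limit satisfies $U''=-\bar\omega QU$ and $\|U\|^2=2\sigma\tau$. Substituting $U(e^s)=e^{s/2}Q^{1/2}y(s)$ gives (24). □

**Remark 3.** *System (24) is Jacobi's problem of a particle on an ellipsoid under a Hooke force, here repulsive. Its complete integrability is known [10].*

## VII. Illustrative Examples

### Example A: Loss of Exponential Convergence

Minimize $x^2/2$ subject to $ux+u-2\le0$ for all $u\in[-1,1]$, with $h(u)=(u-1,-u-1)$. Here $x^\star=0$ and $\mathcal F_1(x^\star)=-1$.

Without the constraint, $x(t)=e^{-t}x(0)$. With regularization $\varepsilon\in(0,1)$, the optimizer moves to $-\varepsilon$. The unregularized dynamics always reach the correct decision. However, Theorems 2 and 3 show that, for almost every initial state near $z^\star$,

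$$|u(t)|\sim\sqrt{2\sigma t}\ \text{ with }\sigma>0,\qquad0<\limsup_{t\to\infty}t^{3/2}|x(t)|<\infty.$$

Thus the exponent in Theorem 2 cannot be improved.

### Example B: Spiral Escape

Minimize $x^2/2$ subject to $x+\mathbf e_1^\top u-3\le0$ for all $u\in[-1,1]^2$, with $h(u)=(u-\mathbf 1,-u-\mathbf 1)$. Start near a strict equilibrium with $\bar v>0$. By (17), $v$ stays positive, so $\ddot u=-2\lambda u$.

The angular momentum $m=\det(u,\dot u)$ is therefore conserved. Since $\dot u\to0$, any $m\ne0$ forces escape. By Theorem 2, the polar angle of $u$ is then asymptotic to $(m/2\sigma)\log t$. The direction of escape has no limit.

## VIII. Conclusions

Under Assumptions 1–3, the $\mathcal{RO}$ dynamics find the exact robust decision without regularization. Their state can nevertheless diverge. Under Assumption 4, the divergence follows a square-root law determined by the certified margin, and the sharp rate for the decision is $t^{-3/2}$.

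We have not determined whether Assumption 3 can be omitted, or whether almost-everywhere escape extends beyond neighborhoods of strict equilibria. Rates for active constraints with zero multipliers also remain open.

## IX. Appendix

We first record an input estimate:

$$\int_s^t\|\zeta\|\le C\Big(\|\zeta(s)\|+\int_s^t\sum_i\lambda_i\rho_i\Big),\tag{25}$$

where $C$ depends only on the data and a bound for $\zeta$. The core is driven only by the term $-\sum_i\lambda_ig_i$ in its $x$-equation. Choose a time length over which the undriven core halves $\|\zeta\|$. On an interval of that length, compare the driven and undriven solutions from the same state. By (1) and Gronwall's inequality, they differ by at most $C\int\sum_i\lambda_i\rho_i$. Summing over consecutive intervals gives (25).

### A. Proof of Lemma 2

Inequality (17) with $\bar v=v^\circ$ gives $\int_0^\infty\lambda_i<\infty$.

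Fix an integer $k$ and take $T$ large. Divide $[T,2T]$ into $\lfloor\sqrt T/k\rfloor$ equal intervals, each of length at least $k\sqrt T$. By (9), one of them, $I_k$, satisfies

$$\int_{I_k}\sum_i\lambda_i\rho_i\le Ck\int_T^\infty\sum_i\lambda_i\le\frac1k.$$

On $I_k$, the vector $v$ varies by at most $C/k$ and $u$ by at most $C\sqrt T$. Also $\int_{I_k}\|\zeta\|\le C$ by (25). Averaging (18) shows that $\eta_i\le C/k$ throughout $I_k$.

Hence there are times $t_k\to\infty$ along which $\zeta$, $\lambda$ and all $\eta_i$ tend to zero. Pass to a subsequence with $v(t_k)\to v^\infty$. Each $\ell_i^\star(\cdot,v_i^\infty)$ is then a constant $-\sigma_i$.

With $\bar v=v^\infty$, the right side of (17) is integrable, and the energy on the left tends to zero along $t_k$. It therefore tends to zero as $t\to\infty$. Finally, $-\ell_i(x,0,v_i)\to\sigma_i$, so (10) rules out $\sigma_i<0$. □

### B. Proof of Lemma 3

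Let $L$ be a large integer and $R_0=c_0L^{-2}$, with $c_0$ small. Until the last line, constants depend only on the data and not on $L$. Since $\|\dot u_i\|\le CR_0$, each $\rho_i$ changes by a factor of at most $2$ on $[s,s+L]$. Put

$$\theta=C_1\big(D(s)+L\Gamma(s)\big),$$

with $C_1$ large and chosen before $c_0$. Then $\theta\le1$. We may assume $\theta>0$, since otherwise the state is an equilibrium.

Let $j$ maximize $h_{ij}(u_i(s))$, and put $\hat v_i=v_i^\circ+\alpha\mathbf e_j$ for a small fixed $\alpha>0$. By (11), $\ell_i^\star(u_i(s),\hat v_i)\le-c\rho_i(s)$. Set $\bar v=(1-\theta)v(s)+\theta\hat v$.

The gradient of $\ell_i^\star(\cdot,\bar v_i)$ has norm at most $\eta_i(s)+C\theta$, and $u_i$ moves by at most $CLR(s)$. Thus, on $[s,s+L]$,

$$\ell_i^\star(u_i,\bar v_i)\le\rho_i(s)\big(D(s)-c\theta+CL\Gamma(s)+CLR_0\theta\big)\le-\tfrac c2\theta\rho_i(s).$$

The energy in (17) is at most $C\theta^2$ at time $s$. Hence $\|\zeta\|$, $\|\lambda\|$, $\|v-\bar v\|$ and $\int\sum_i\lambda_i\rho_i$ are at most $C\theta$ on this interval. Also $\ell_i^\star\le C\rho_i\|v_i-\bar v_i\|$. With (25), we obtain

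$$\max_{[s,s+L]}\big(D+\|v-v(s)\|\big)+\int_s^{s+L}\Big(\|\zeta\|+\sum_i\lambda_i\rho_i\Big)\le C\theta.\tag{26}$$

It follows that, on the same interval,

$$\Gamma\le C\Gamma(s)+C\theta L^{-2}\le C\theta/L.\tag{27}$$

Some unit subinterval $[t_0,t_0+1]$ contributes at most $C\theta/L$ to the integral in (26). Choose $t_1$ in its second half at which the integrand is at most $C\theta/L$. By (20) and (27), $\ell_i^\star$ varies by at most $C\rho_i(s)\theta/L$ on this subinterval. Moreover,

$$\int_{t_0}^{t_1}\ell_i^\star\le\lambda_i(t_1)+C\rho_i(s)\int_{t_0}^{t_1}\|\xi\|\le C\rho_i(s)\theta/L.$$

Therefore $D(t_1)\le C\theta/L$. Applying (26) from time $t_1$ and using (27) gives

$$D(s+L)\le C\big(D(t_1)+L\Gamma(t_1)\big)\le\frac CLD(s)+CL\Gamma(s).$$

Fixing $L\ge4C$ proves (22), and (26) proves (21). □

### C. Proof of Lemma 4

Shift the time origin so that $v_{ij}(t)>0$ for all $t\ge0$ whenever $v_{ij}^\infty>0$. Define

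$$Z_i=\int_0^tq_i,\qquad A_i=\int_0^t\Lambda_i,\qquad X=1+\int_0^t\|\zeta\|.$$

*Step 1: bounds for one constraint.* Drop the index $i$. Integrating (18) and (10), and using (19), gives

$$B^\top Z=-u+O(X),\qquad\tfrac12\|u\|^2\le\sigma t-p^\top Z+CX.\tag{28}$$

Write $\dot q=\lambda(Bu-p)+\nu$. The projection term $\nu\ge0$ is supported on the coordinates where $v_j^\infty=0$. On those coordinates $Z_j\ge0$, and $w=v^\circ-v^\infty$ is positive.

Since $w^\top h\equiv\sigma^\circ-\sigma$, we have $w^\top\dot q=(\sigma^\circ-\sigma)\lambda+w^\top\nu$. Thus $\nu$ is integrable. Put $Y(t)=\int_0^t\int_s^\infty\nu(r)\,dr\,ds$, and let $\Pi$ be the orthogonal projection onto $\ker B^\top$. Two integrations give

$$-w^\top Z=(\sigma^\circ-\sigma)A+w^\top Y,\qquad\Pi Z=\Pi(Ap-Y).\tag{29}$$

By (28), $\|Z-\Pi Z\|\le C(\rho+X)$. Since $Y^\top Z\ge0$,

$$\|\Pi Z\|^2=(Ap-Y)^\top\Pi Z\le A\,p^\top Z+C(A+\|Y\|)(\rho+X).\tag{30}$$

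The first identity in (29) gives $\|Y\|\le C(\|Z\|+A)$. Hence (30) implies

$$\|Z\|\le C(A+\rho+X).\tag{31}$$

If $\sigma=0$, then (29) gives $A+\|Y\|\le C\|Z\|$, and (28) gives $p^\top Z\le CX$. Now (30) yields $\|Z\|\le C(\rho+X)$, and (28) yields $\rho^2\le C(\rho+X)$. Therefore

$$\rho^2+\|Z\|+A\le CX\qquad\text{if }\sigma=0.\tag{32}$$

*Step 2: a common bound.* Put

$$\bar\Lambda=\sum_i\sigma_i\Lambda_i,\qquad G(t)=1+\int_0^t\bar\Lambda(s)s^{-1/2}ds.$$

Since $\bar\Lambda\to0$, we have $G=o(\sqrt t)$. If $\sigma_i>0$, then $A_i\le C\sqrt t\,G$, and integration by parts gives $\int_0^t\lambda_i(s)(1+\sqrt s)\,ds\le CG$.

By (9), (25) and (32), $X\le CG+C\sqrt X$, so $X\le CG$. Using (31) for positive margins and (32) for zero margins, we obtain

$$\|Z\|\le C(1+\sqrt t)G,\qquad\int_0^t\sum_i\lambda_i\big(\|Z_i\|+\rho_iX\big)\le CG^2.\tag{33}$$

*Step 3: the virial inequality.* From (28),

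$$Z_i^\top h_i=(B_i^\top Z_i)^\top u_i-p_i^\top Z_i\ge-2\sigma_it-C(\|Z_i\|+\rho_iX).$$

Integrating (17) over $[t,\infty)$ with $\bar v=v^\infty$ gives $\|q\|^2\ge2\bar\Lambda-\|\zeta\|^2-\|\lambda\|^2$. Since $Z_i^\top\nu_i\ge0$,

$$\begin{aligned}\frac{d}{dt}Z^\top q&\ge\|q\|^2+\sum_i\lambda_iZ_i^\top h_i\\&\ge2\frac{d}{dt}(t\bar\Lambda)-\|\zeta\|^2-\|\lambda\|^2-C\sum_i\lambda_i(\|Z_i\|+\rho_iX).\end{aligned}$$

We have $\int_0^t(\|\zeta\|^2+\|\lambda\|^2)\le CX$, so (33) gives $Z^\top q\ge2t\bar\Lambda-CG^2$. Integrate once more, using that $\bar\Lambda$ is nonincreasing and $G$ is nondecreasing:

$$\tfrac12\|Z(t)\|^2\ge t^2\bar\Lambda(t)-CtG(t)^2.$$

By (33), $\bar\Lambda\le CG^2/t$ for $t\ge1$. Thus $\dot G\le CG^2t^{-3/2}$.

If $G\to\infty$, integrating $\dot G/G^2$ over $[t,\infty)$ gives $1/G(t)\le Ct^{-1/2}$. This contradicts $G=o(\sqrt t)$. Hence $G$ and $X$ are bounded, and $\bar\Lambda=O(1/t)$. For $\sigma_i=0$, (32) bounds $u_i$ and $A_i$, and $\Lambda_i(t)\le A_i(t)/t$. □
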